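# Essential Graphs for All Chain Graphs and the Shape of Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Under the Lauritzen–Wermuth–Frydenberg Markov property, every equivalence class of chain graphs (CGs) is represented by its largest CG. If the class contains a directed acyclic graph (DAG), or more generally a CG with no flags, it has a second representative with possibly more arrows: the essential graph, or the largest CG with no flags. In this paper, we ask what becomes of this second representative when every member of the class has flags. We show that every class, ordered by the merging of meta-arrows, is a simplicial complex whose empty face is the largest CG. If the class contains a DAG, then the DAGs are the facets, the CGs with no flags are the intersections of facets and the essential graph is the intersection of all facets. The last description defines an essential graph for every CG. We prove that it equals the largest CG with no flags whenever the latter exists, characterize it by two local conditions and construct it in polynomial time. We also identify the arrows common to all maximally oriented members of a class. Finally, we determine the homotopy type of every class. A class containing a DAG is a shellable ball or sphere, whereas general classes realize every finite polyhedron.

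Key words: chain graph, chain graph with no flags, essential graph, largest chain graph, Markov equivalence, meta-arrow, shelling, simplicial complex, tubing

## 1. Introduction

Chain graphs (CGs) describe conditional independence by means of both arrows and undirected edges, and include undirected graphs and directed acyclic graphs (DAGs) as special cases. We consider them under the Markov property of Lauritzen & Wermuth (1989) and Frydenberg (1990), known as the *LWF-Markov property*; see Lauritzen (1996) for a general account.

One model is usually described by many CGs, and there are two established ways of choosing a representative. Frydenberg (1990) proved that each equivalence class has a *largest CG*, which was later characterized by Studený (1997) and Volf & Studený (1999). For DAGs, Andersson *et al.* (1997) studied the *essential graph*, which retains the arrows common to all equivalent DAGs. The two choices disagree. The DAG with arrows $\gamma\to\alpha\leftarrow\delta$ and $\alpha\to\beta$ is its own essential graph, but its largest CG contains $\alpha-\beta$.

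Roverato (2005) related the two representatives through the *CGs with no flags* (NF-CGs). He showed that the NF-CGs of a class, if there are any, have a largest element. This is the essential graph when the class contains a DAG (see also Studený, 2004). He also showed that the largest CG is reached by merging *insubstantial* meta-arrows, and the largest NF-CG by merging *strongly insubstantial* ones. Merging and its inverse were studied further by Studený *et al.* (2009) and by Sonntag & Peña (2015), who considered the *maximally oriented* CGs, in which no component can be split.

For the alternative AMP-Markov property of Andersson *et al.* (2001), an extension of the essential graph to all CGs was established by Andersson & Perlman (2006), and another representative was given by Roverato & Studený (2006). Recently, Meek & Sadeghi (2026) obtained a representative for a much wider family of mixed graphs which, like the largest CG, keeps only the arrowheads forced by the independence model. To our knowledge, for the LWF-Markov property the essential graph has not been extended beyond the classes that contain an NF-CG.

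In this paper we ask what takes the place of the DAGs, the NF-CGs and the essential graph in a class that has none of them. To answer this, we first determine the partial order of an arbitrary class: it is a simplicial complex (theorem 4). One consequence is that the largest CG can be read from the insubstantial meta-arrows of any member in a single step. We then show that the three notions can be recognized from this order alone, so that each has a counterpart in every class. The resulting essential graph has a local characterization (theorem 7), can be constructed in polynomial time, and specializes to both the essential graph of a DAG and the largest NF-CG (theorem 8). In contrast, the edge-by-edge definitions used for DAGs and for the AMP-Markov property can both lead outside the class. We conclude by describing the topology of the complexes (theorems 10 and 11).

Section 2 collects the known results that we use. The complex of a class is introduced in section 3. Sections 4 and 5 deal with the essential graph and the essential arrows, respectively, and section 6 with topology.

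## 2. Preliminaries

For standard notions such as *parent*, *skeleton*, *semi-directed cycle*, *immorality*, *minimal complex*, *perfect numbering* and *decomposable graph* we refer to Lauritzen (1996).

### 2.1. Graph terminology

A CG $\mathcal G=(V,E)$ is a finite graph without semi-directed cycles. Its *chain components* are the connected components left when all arrows are deleted, and they form the set $\mathcal T(\mathcal G)$. A *flag* is an induced subgraph $\alpha\to\beta-\delta$. In an NF-CG, $\mathrm{pa}(\alpha)=\mathrm{pa}(T)$ for every vertex $\alpha$ of a chain component $T$.

The *closure graph* of $T\in\mathcal T(\mathcal G)$ is the undirected graph $H(T)$ on $T\cup\mathrm{pa}(T)$ in which two vertices are adjacent if they are adjacent in $\mathcal G$ or both belong to $\mathrm{pa}(T)$ (Studený, 1997). For $C\subseteq T$, the *boundary* $\mathrm{bd}(C)$ is the set of vertices of $H(T)$ outside $C$ that are adjacent to some vertex of $C$. Thus $\mathrm{bd}(T)=\mathrm{pa}(T)$. Subscripts indicate the CG when necessary.

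An undirected graph is *prime* if it cannot be disconnected by deleting a complete, possibly empty, set of vertices. A decomposable graph is prime if and only if it is complete (Dirac, 1961).

For distinct chain components $A$ and $B$, the *meta-arrow* $A\Rightarrow B$ is the set of arrows from $A$ to $B$. We only consider non-empty meta-arrows. To *merge* $A\Rightarrow B$ is to make all its arrows undirected.

### 2.2. Markov equivalence

Throughout, *equivalent* means LWF-Markov equivalent, and $[\![\mathcal G]\!]$ is the equivalence class of $\mathcal G$. For graphs with a common skeleton, $\mathcal G\subseteq\mathcal G'$ means that every arrow of $\mathcal G'$ is an arrow of $\mathcal G$, and $\mathcal G'$ is then said to be *larger*. The *union* of a family of such graphs keeps the arrows common to all of them and has its other edges undirected. The *$\vee$-union* is the smallest CG larger than all of them.

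**Theorem 1** (*Frydenberg, 1990*)
*Two CGs are equivalent if and only if they have the same skeleton and the same minimal complexes. Every equivalence class is closed under $\vee$-union.*

In particular, every class has a largest CG.

**Definition 1**
*A meta-arrow $A\Rightarrow B$ is* insubstantial *if $\mathrm{pa}(B)$ is a complete set of vertices of $H(A)$.*

This restates Definition 5 of Roverato (2005), which requires that $\mathrm{pa}(B)\cap A$ be complete and that $\mathrm{pa}(B)\setminus A\subseteq\mathrm{pa}(\alpha)$ for every $\alpha\in\mathrm{pa}(B)\cap A$.

**Theorem 2** (*Roverato, 2005, Theorems 7 and 8*)
*Merging a meta-arrow yields an equivalent CG if and only if the meta-arrow is insubstantial. If $\mathcal G\subset\tilde{\mathcal G}$ are equivalent CGs, then a sequence of such mergings leads from $\mathcal G$ to $\tilde{\mathcal G}$.*

The essential graph $\mathcal D^*$ of a DAG $\mathcal D$ is the union of the DAGs equivalent to $\mathcal D$. It is also their $\vee$-union (Andersson *et al.*, 1997).

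**Theorem 3** (*Roverato, 2005, Theorems 5 and 12*)
*The NF-CGs equivalent to an NF-CG $\mathcal K$ are closed under $\vee$-union. The largest of them, $\mathcal K^{\langle\vee\rangle}$, is the only one having no meta-arrow $A\Rightarrow B$ such that*

$$\mathrm{pa}(B)\cap A\ \text{is complete}\quad\text{and}\quad \mathrm{pa}(B)\setminus A=\mathrm{pa}(A).\tag{1}$$

An arrow $\alpha\to\beta$ of a DAG is *covered* if $\mathrm{pa}(\beta)=\mathrm{pa}(\alpha)\cup\{\alpha\}$. Chickering (1995) proved that reversing one arrow gives an equivalent DAG exactly when the arrow is covered. He also proved that, given two distinct equivalent DAGs, the first has a covered arrow that is reversed in the second.

### 2.3. Simplicial complexes

A *simplicial complex* is a finite family of finite sets, called *faces*, that is closed under taking subsets. Its maximal faces are its *facets*. If some vertex lies in every facet, the complex is a *cone*, and hence contractible. The *clique complex* of a graph consists of its complete sets. The *barycentric subdivision* of a complex consists of the chains of its non-empty faces; it is a clique complex, homeomorphic to the original complex. The *join* of complexes on disjoint vertex sets consists of the unions of one face from each. It is contractible if one of the factors is.

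A complex is *pure* if all facets have the same size, and the faces with one element fewer are then called *ridges*. A *shelling* is an ordering $F_1,\dots,F_m$ of the facets of a pure complex such that, whenever $i<j$, there is $k<j$ for which $F_k\cap F_j$ is a ridge containing $F_i\cap F_j$. We use three standard facts.

*S.1* Suppose that a complex is covered by subcomplexes all of whose intersections are either contractible or without vertices. Then it is homotopy equivalent to the *nerve* of the cover, whose faces are the sets of subcomplexes with a common vertex (Björner, 1995, Theorem 10.6).

*S.2* A shellable complex in which every ridge lies in at most two facets is a ball or a sphere (Danaraj & Klee, 1974).

*S.3* For each $i$, the number of facets that share exactly $i$ ridges with earlier facets is the same for all shellings (Ziegler, 1995, Section 8.3).

## 3. The complex of an equivalence class

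In this section, we describe all the equivalent CGs contained in a given CG. Applied to the largest CG, this describes the whole class.

**Definition 2**
*A* tube *of a CG $\mathcal G$ is a non-empty connected subset $C$ of a chain component $T$ such that $\mathrm{bd}(C)$ is complete in $H(T)$. It is* proper *if $C\ne T$. Two tubes* cross *if they lie in the same chain component, their union is connected and neither contains the other; otherwise they are* compatible. *A* tubing *is a set of pairwise compatible proper tubes.*

The tubings form a clique complex, denoted by $\Delta(\mathcal G)$. The terminology and the compatibility relation come from the theory of graph associahedra and nested sets (Carr & Devadoss, 2006; Postnikov, 2009), where no condition is placed on the boundary. Connected sets with complete boundary are familiar from collapsibility (Asmussen & Edwards, 1983).

For a tubing $\sigma$, let $\mathcal G^\sigma$ be obtained from $\mathcal G$ by replacing $\alpha-\beta$ with $\alpha\to\beta$ whenever some member of $\sigma$ contains $\beta$ but not $\alpha$. No edge receives both orientations, because the two tubes responsible would cross.

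For $C\in\sigma\cup\mathcal T(\mathcal G)$, let $R(C)$ be the set of vertices of $C$ that lie in no member of $\sigma$ strictly contained in $C$. For $C\in\sigma$, let $C^+$ be the smallest member of $\sigma\cup\mathcal T(\mathcal G)$ strictly containing $C$. Compatible tubes that intersect are nested, so $C^+$ is well defined and every vertex lies in exactly one set $R(C)$.

**Lemma 1**
*Let $\sigma$ be a tubing of a CG $\mathcal G$, and let boundaries be taken in $\mathcal G$.*

*(i) For $C\in\sigma$, the set $\mathrm{bd}(C)$ meets $R(C^+)$ and is contained in $R(C^+)\cup\mathrm{bd}(C^+)$.*

*(ii) $\mathcal G^\sigma$ is a CG, and its chain components are the sets $R(C)$, $C\in\sigma\cup\mathcal T(\mathcal G)$.*

*(iii) The parent set of $R(C)$ in $\mathcal G^\sigma$ is $\mathrm{bd}(C)$. Hence, if $C\subseteq T\in\mathcal T(\mathcal G)$, the closure graph of $R(C)$ is the subgraph of $H_{\mathcal G}(T)$ induced by $R(C)\cup\mathrm{bd}(C)$.*

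*(iv) The insubstantial meta-arrows of $\mathcal G^\sigma$ that lie within chain components of $\mathcal G$ are exactly the meta-arrows $R(C^+)\Rightarrow R(C)$, $C\in\sigma$. Merging $R(C^+)\Rightarrow R(C)$ gives $\mathcal G^{\sigma\setminus\{C\}}$.*

*Proof.* See the appendix.

**Theorem 4**
*For every CG $\mathcal G$, the map $\sigma\mapsto\mathcal G^\sigma$ is a bijection from $\Delta(\mathcal G)$ onto $\{\mathcal G'\in[\![\mathcal G]\!]\mid\mathcal G'\subseteq\mathcal G\}$. Furthermore, $\mathcal G^\tau\subseteq\mathcal G^\sigma$ if and only if $\sigma\subseteq\tau$, and $\mathcal G^\sigma\vee\mathcal G^\tau=\mathcal G^{\sigma\cap\tau}$.*

*Proof.* See the appendix.

If $\mathcal L$ is the largest CG of a class, we call $\Delta(\mathcal L)$ the *complex of the class*. For instance, $\mathcal L=\alpha-\beta-\delta$ has four proper tubes, and its complex is the path with consecutive vertices $\{\alpha,\beta\}$, $\{\alpha\}$, $\{\delta\}$, $\{\beta,\delta\}$. These vertices represent, in order,

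$$\alpha-\beta\leftarrow\delta,\qquad \alpha\leftarrow\beta-\delta,\qquad \alpha-\beta\to\delta,\qquad \alpha\to\beta-\delta .$$

The three edges of the path represent the three DAGs of the class, and the empty face represents $\mathcal L$.

The procedure of Roverato (2005) for the largest CG re-examines the meta-arrows at each newly formed component. Theorem 4 shows that this can be avoided.

**Corollary 1**
*Let $\mathcal G$ have $r$ insubstantial meta-arrows. The equivalent CGs $\mathcal G'\supseteq\mathcal G$ form a Boolean lattice with $2^r$ elements. The chain components of the largest CG are obtained by uniting $A$ with $B$, simultaneously for all insubstantial meta-arrows $A\Rightarrow B$ of $\mathcal G$.*

*Proof.* Write $\mathcal G=\mathcal L^\sigma$. By theorem 2, every insubstantial meta-arrow of $\mathcal G$ lies within a chain component of $\mathcal L$. By lemma 1(iv), these meta-arrows correspond to the members of $\sigma$, and they link all the sets $R(C)$ within each component of $\mathcal L$. The equivalent CGs containing $\mathcal G$ are the graphs $\mathcal L^\tau$ with $\tau\subseteq\sigma$.

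## 4. Construction and characterization of $\mathcal G^{[\vee]}$

We call a CG *minimal*, or maximally oriented, if no equivalent CG is strictly contained in it. The minimal members of a class are the facets of its complex.

**Definition 3**
*The* essential graph *$\mathcal G^{[\vee]}$ of a CG $\mathcal G$ is the $\vee$-union of the minimal CGs equivalent to $\mathcal G$.*

By theorem 1, $\mathcal G^{[\vee]}\in[\![\mathcal G]\!]$. A class may have exponentially many minimal members, so a more direct description is needed. It rests on the following weakening of the absence of flags.

**Definition 4**
*A vertex $\alpha$ of a chain component $T$ is an* anchor *if $\mathrm{pa}(\alpha)=\mathrm{pa}(T)$. A CG is* anchored *if each of its proper tubes contains an anchor.*

An NF-CG is anchored because all its vertices are anchors. A minimal CG is anchored because, by theorem 4, it has no proper tubes.

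**Proposition 1**
*A CG is minimal if and only if every chain component with more than one vertex has a prime closure graph and contains no anchor.*

*Proof.* By *R.6* and *R.7* in appendix A, this condition holds exactly when there is no proper tube.

**Theorem 5**
*A CG is anchored if and only if it is the $\vee$-union of a non-empty family of minimal CGs equivalent to it.*

*Proof.* By theorem 4, $\mathcal G$ is such a $\vee$-union if and only if the facets of $\Delta(\mathcal G)$ have empty intersection. A proper tube lies in every facet if and only if it crosses no proper tube. If $\mathcal G$ is anchored, no such tube exists, by *R.3*. If $\mathcal G$ is not anchored, *R.4* provides one.

**Corollary 2**
*For every CG $\mathcal G$,*

*(i) the anchored members of $[\![\mathcal G]\!]$ are closed under $\vee$-union, and $\mathcal G^{[\vee]}$ is the largest of them;*

*(ii) $\mathcal G^{[\vee]}$ is the smallest member of $[\![\mathcal G]\!]$ that has, with each member, a common lower bound in $[\![\mathcal G]\!]$.*

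*Proof.* Point (i) follows from theorem 5. For (ii), note that $\mathcal G^{[\vee]}=\mathcal L^\kappa$, where $\kappa$ is the set of proper tubes of $\mathcal L$ that cross no other. The graphs $\mathcal L^\sigma$ and $\mathcal L^\tau$ have a common lower bound exactly when $\sigma\cup\tau$ is a tubing. This holds for every $\tau$ exactly when $\sigma\subseteq\kappa$.

We next identify the mergings that preserve anchoring.

**Definition 5**
*A meta-arrow $A\Rightarrow B$ is* strongly insubstantial *if it is insubstantial and $\mathrm{pa}(A)\subseteq\mathrm{pa}(\beta)$ for at least one $\beta\in B$.*

In an NF-CG this is condition (1), so the term agrees with that of Roverato (2005). In general it differs from the legal merging of Roverato & Studený (2006), which preserves all flags.

**Theorem 6**
*Let $\mathcal G$ be an anchored CG.*

*(i) Merging a meta-arrow of $\mathcal G$ yields an equivalent anchored CG if and only if the meta-arrow is strongly insubstantial.*

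*(ii) If $\tilde{\mathcal G}\supset\mathcal G$ is an equivalent anchored CG, then a sequence of such mergings leads from $\mathcal G$ to $\tilde{\mathcal G}$.*

*Proof.* See the appendix.

This gives a characterization whose conditions involve only one chain component or one meta-arrow at a time, together with the parents.

**Theorem 7**
*A graph $\tilde{\mathcal G}$ is the essential graph of some CG if and only if*

*(i) $\tilde{\mathcal G}$ is an anchored CG;*

*(ii) no meta-arrow of $\tilde{\mathcal G}$ is strongly insubstantial.*

*Proof. Necessity.* By corollary 2, an essential graph is the largest anchored member of its class. Thus (i) holds, and (ii) follows from theorem 6(i).

*Sufficiency.* By (i) and corollary 2, $\tilde{\mathcal G}\subseteq\tilde{\mathcal G}^{[\vee]}$. A strict inclusion would contradict (ii), by theorem 6(ii).

The essential graph can therefore be constructed from any member of the class in two stages.

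1. While there is a proper tube $C$ with no anchor, replace the current graph $\mathcal G$ by $\mathcal G^{\{C\}}$.
2. While there is a strongly insubstantial meta-arrow, merge it.

The first stage ends with an equivalent anchored CG. The second preserves this property and, by theorem 7, ends with $\mathcal G^{[\vee]}$, whatever choices are made. Each step of the first stage adds a chain component and each step of the second removes one, so each stage has fewer than $|V|$ steps. By *R.8*, the required tubes can be found in polynomial time. Hence the whole procedure is polynomial.

We can now justify the name given to $\mathcal G^{[\vee]}$.

**Theorem 8**
*Let $\mathcal G$ be a CG.*

*(i) If $[\![\mathcal G]\!]$ contains an NF-CG $\mathcal K$, then $\mathcal G^{[\vee]}=\mathcal K^{\langle\vee\rangle}$. In particular, $[\![\mathcal G]\!]$ contains an NF-CG if and only if $\mathcal G^{[\vee]}$ has no flags.*

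*(ii) If $[\![\mathcal G]\!]$ contains a DAG $\mathcal D$, then its minimal members are its DAGs, its anchored members are its NF-CGs, and $\mathcal G^{[\vee]}=\mathcal D^*$.*

*Proof.* (i) $\mathcal K^{\langle\vee\rangle}$ is anchored and, by theorem 3, has no strongly insubstantial meta-arrow. Hence theorem 7 applies.

(ii) Write $\mathcal D=\mathcal L^\sigma$ and let $T\in\mathcal T(\mathcal L)$. Number $\mathrm{pa}_{\mathcal L}(T)$ first, and then $T$ in an order consistent with $\mathcal D$. By lemma 1(iii), this numbering of $H_{\mathcal L}(T)$ is perfect, so $H_{\mathcal L}(T)$ is decomposable. By the same lemma, all closure graphs of all members of the class are decomposable. If one of them is prime, it is complete, and every vertex of its chain component is an anchor. Proposition 1 now shows that minimal members are DAGs. DAGs are obviously minimal, so $\mathcal G^{[\vee]}=\mathcal D^*$. Finally, an anchored member is a $\vee$-union of DAGs by theorem 5, and so has no flags by theorem 3.

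Point (i) holds even when all the minimal members have flags, as they do in the class of the undirected four-cycle. Thus the largest NF-CG, although defined by a forbidden subgraph, is determined by the order of the class alone.

## 5. Essential arrows

We call an arrow *essential* if it occurs in every minimal member of the class. Every arrow of $\mathcal G^{[\vee]}$ is essential, and for DAGs the converse is the result of Andersson *et al.* (1997) recalled in section 2.2. In general there may be further essential arrows, and they can be identified exactly.

**Theorem 9**
*Let $\alpha-\beta$ be an edge in a chain component $T$ of $\mathcal G^{[\vee]}$. The arrow $\alpha\to\beta$ is essential if and only if, in $\mathcal G^{[\vee]}$,*

*(a) $\alpha$ is an anchor and $\beta$ is not;*

*(b) no prime induced subgraph of $H(T)$ contains $\alpha$, $\beta$ and an anchor $\gamma\in T\setminus\{\alpha\}$ that is not adjacent to $\alpha$.*

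*Proof.* See the appendix.

In (b) it suffices to inspect the maximal prime subgraphs, which can be listed in polynomial time (Leimer, 1993). Condition (a) never holds in an NF-CG. Hence $\mathcal K^{\langle\vee\rangle}$ is always the plain union of the minimal CGs equivalent to $\mathcal K$, which extends the result for DAGs. The following example shows that this fails for general CGs.

Let $F$ be a non-complete undirected graph with vertex set $U$. Form a CG $\mathcal W(F)$ by adding three vertices $\beta,\gamma,\delta$ and the edges

$$\gamma\to u,\qquad\delta\to u,\qquad u-\beta\qquad\text{for all }u\in U.\tag{2}$$

Neither of its two meta-arrows is insubstantial, so $\mathcal W(F)$ is a largest CG. The anchors of $T=U\cup\{\beta\}$ are the vertices of $U$. A complete set of $H(T)$ omits some vertex of $U$ and at least one of $\beta$ and $\gamma$, so deleting it leaves a connected graph. Thus $H(T)$ is prime. By *R.6*, the proper tubes are the sets $T\setminus K$ with $K$ non-empty and complete in $F$. Each contains an anchor, so $\mathcal W(F)$ is its own essential graph.

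Now let $F$ be the path $\mu-\alpha-\nu$. By theorem 9, $\alpha\to\beta$ is the only essential arrow within $T$. The union of the minimal members therefore contains the semi-directed cycle $\alpha\to\beta-\mu-\alpha$ and is not a CG. The AMP essential graph is defined by another rule, which keeps the arrows that occur in some member and are reversed in none. Here every proper tube contains $\beta$, so that rule would create the immorality $\mu\to\beta\leftarrow\nu$. Hence neither edge-by-edge definition gives a member of the class.

If we add to $\mathcal W(F)$ a new vertex $\lambda$ and the arrow $\beta\to\lambda$, the result is again an essential graph, by theorem 7. Its class contains no NF-CG, and its largest CG has $\beta-\lambda$.

## 6. The shape of an equivalence class

The complex $\Delta(\mathcal G)$ is the join of the complexes $\Delta_T$, $T\in\mathcal T(\mathcal G)$, where $\Delta_T$ consists of the tubings within $T$. Let $\Gamma_T$ be the complex whose faces are the complete sets of anchors of $T$, other than $T$ itself.

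**Theorem 10**
*If $H(T)$ is prime, then $\Delta_T$ is isomorphic to the barycentric subdivision of $\Gamma_T$. Otherwise $\Delta_T$ is contractible. Consequently, if all closure graphs of the largest CG $\mathcal L$ are prime, the complex of the class is homeomorphic to the join of the complexes $\Gamma_T$, $T\in\mathcal T(\mathcal L)$. In every other case it is contractible.*

*Proof.* See the appendix.

**Corollary 3**
*Every simplicial complex with at least one vertex is homeomorphic to the complex of some equivalence class of CGs.*

*Proof.* If the given complex has at least two vertices, its barycentric subdivision is the clique complex of a non-complete graph $F$. This is the complex $\Gamma_T$ for the CG $\mathcal W(F)$ in (2), whose other chain components are singletons. A single point is the complex of the four-vertex example in section 1, whose largest CG has $\{\beta\}$ as its only proper tube.

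Classes that contain a DAG are much more restricted. We regard $\{\emptyset\}$ as a sphere of dimension $-1$.

**Theorem 11**
*Let $\mathcal D_0$ be a DAG on $V$ whose largest CG $\mathcal L$ has $c$ chain components. Order the DAGs equivalent to $\mathcal D_0$ by the number of arrows in which they differ from $\mathcal D_0$, breaking ties arbitrarily. This order is a shelling of $\Delta(\mathcal L)$. The complex has dimension $|V|-c-1$. It is a sphere if all closure graphs of $\mathcal L$ are complete, and a ball otherwise.*

*Proof.* See the appendix.

This has a consequence that concerns DAGs only.

**Corollary 4**
*For equivalent DAGs $\mathcal D_0$ and $\mathcal D$, let $d(\mathcal D_0,\mathcal D)$ be the number of covered arrows of $\mathcal D$ that are reversed in $\mathcal D_0$. For each $i$, the number of DAGs $\mathcal D$ in the class with $d(\mathcal D_0,\mathcal D)=i$ does not depend on the choice of $\mathcal D_0$.*

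*Proof.* Two facets share a ridge exactly when their DAGs differ by the reversal of one covered arrow. Hence, in the shelling of theorem 11, $\mathcal D$ shares $d(\mathcal D_0,\mathcal D)$ ridges with earlier facets, and *S.3* applies.

For a complete skeleton these are the Eulerian numbers, which count permutations by their descents.

## 7. Discussion

The hierarchy of DAGs, NF-CGs and CGs has a counterpart in every equivalence class, formed by the minimal, the anchored and all CGs. In the complex of the class these are the facets, the intersections of facets and all faces. The merging procedure for the largest NF-CG extends to every class, once NF-CGs are replaced by anchored CGs and condition (1) by definition 5.

The largest CG and the essential graph serve different purposes. The former displays the arrows common to all graphs of the model. Suppose instead that the generating graph is assumed to be maximally oriented, which for a DAG model is the usual assumption that it is a DAG. Then the independence model determines precisely the essential arrows, and $\mathcal G^{[\vee]}$ is the smallest CG on the given skeleton all of whose arrows are essential.

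All our results concern the LWF-Markov property. An AMP-Markov equivalence class need not have a largest member (Andersson *et al.*, 2001), so theorem 4 does not describe such a class as a single complex.

## Appendix

### Appendix A: Some properties of tubes

Here $T$ is a chain component of a CG, $P=\mathrm{pa}(T)$, all tubes and anchors lie in $T$, and adjacency refers to $H(T)$. Note that a vertex of $T$ is an anchor exactly when it is adjacent to every vertex of $P$.

*R.1* If $C$ and $D$ cross, then $\mathrm{bd}(C)$ meets $D$, and $C\cup D$ is a tube with $\mathrm{bd}(C\cup D)=\mathrm{bd}(C)\cap\mathrm{bd}(D)$.

*Proof.* As $C\cup D$ is connected and strictly contains $C$, there is $\delta\in\mathrm{bd}(C)\cap D$. Every vertex of $\mathrm{bd}(C)\setminus D$ is adjacent to $\delta$ and so lies in $\mathrm{bd}(D)$. By symmetry, $\mathrm{bd}(D)\setminus C\subseteq\mathrm{bd}(C)$. This gives the formula, and hence the completeness of $\mathrm{bd}(C\cup D)$.

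*R.2* If a tube $C$ contains an anchor, then $P\subseteq\mathrm{bd}(C)$. If a tube $C$ satisfies $P\subseteq\mathrm{bd}(C)$, then every vertex of $\mathrm{bd}(C)\cap T$ is an anchor.

*Proof.* The first claim is immediate, and the second holds because $\mathrm{bd}(C)$ is complete.

*R.3* If $\alpha$ is an anchor, the connected components of $T\setminus\{\alpha\}$ form a tubing. Every proper tube containing $\alpha$ crosses one of them.

*Proof.* The components are pairwise non-adjacent, and their boundaries lie in the complete set $P\cup\{\alpha\}$. Let $C$ be a proper tube containing $\alpha$, and let $D$ be a component containing a vertex of $T\setminus C$. Then $\alpha\in\mathrm{bd}(D)$ because $T$ is connected. So $C\cup D$ is connected and neither set contains the other.

*R.4* If $C$ is maximal among the proper tubes with no anchor, then no tube crosses $C$.

*Proof.* Suppose that $D$ crosses $C$. By *R.1*, $\mathrm{bd}(D)$ contains a vertex of $C$, which is not an anchor. By *R.2*, $P\not\subseteq\mathrm{bd}(D)$ and $D$ has no anchor. By *R.1*, $C\cup D$ is a tube whose boundary differs from $P$. It is therefore a proper tube with no anchor, contrary to the maximality of $C$.

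*R.5* If $A$ induces a prime subgraph of $H(T)$ and a tube $C$ meets $A$, then $A\setminus C\subseteq\mathrm{bd}(C)$.

*Proof.* Otherwise, deleting the complete set $A\cap\mathrm{bd}(C)$ would separate $A\cap C$ from the remaining vertices of $A$.

*R.6* If $H(T)$ is prime, the proper tubes are the sets $T\setminus K$, where $K\ne T$ is a non-empty complete set of anchors. Two of them are compatible if and only if they are nested.

*Proof.* For a proper tube $C$, *R.5* gives $\mathrm{bd}(C)=P\cup(T\setminus C)$. Hence $T\setminus C$ is a complete set of anchors, and the union of $C$ with any tube is connected. Conversely, for $K$ as stated, $K\cup P$ is complete. So $T\setminus K$ is connected, by primality, and has a complete boundary.

*R.7* If $H(T)$ is not prime, there are a complete set $S$ and two connected components $Z_1,Z_2$ of $H(T)-S$ such that every vertex of $S$ has a neighbour in both, and $Z_1$ is a proper tube.

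*Proof.* Let $S$ be minimal under inclusion among the complete sets whose deletion disconnects $H(T)$. By minimality, every vertex of $S$ has a neighbour in every component of $H(T)-S$. The complete set $P$ meets at most one component. Let $Z_1$ be a component that $P$ does not meet, and let $Z_2$ be any other component. Then $Z_1$ is a tube with boundary $S$. It is proper, because $Z_1=T$ would give $S=P$ and leave no room for $Z_2$.

*R.8* In polynomial time, one can find a proper tube with no anchor or decide that none exists.

*Proof.* It suffices to find a tube disjoint from a given non-empty set $X\subseteq T$, if there is one. Indeed, we can take $X$ to be the set of anchors or, if there are none, each singleton in turn. We use a hull computation for chordless paths (cf. Dourado *et al.*, 2010).

If $X=T$, there is no such tube. Otherwise let $Z$ be a connected component of $T\setminus X$, and return it if $\mathrm{bd}(Z)$ is complete. If it is not, take two non-adjacent vertices of $\mathrm{bd}(Z)\subseteq X\cup P$ and a shortest path between them with interior in $Z$. This path is chordless. A tube disjoint from $X$ cannot meet it, for the vertex preceding the first visit to the tube and the vertex following the last would be adjacent. We may therefore add the interior of the path to $X$ and repeat. There are at most $|T|$ repetitions.

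### Appendix B: Proofs

*Proof of lemma 1.* (i) A vertex of $\mathrm{bd}(C)$ outside $C^+$ lies in $\mathrm{bd}(C^+)$. Suppose that a vertex of $\mathrm{bd}(C)$ lies in some $D\in\sigma$ strictly contained in $C^+$. Then $C\cup D$ is connected and $D\not\subseteq C$. Compatibility gives $C\subset D$, contrary to the definition of $C^+$. Hence $\mathrm{bd}(C)\cap C^+\subseteq R(C^+)$. This intersection is non-empty because $C^+$ is connected.

(ii) The set $C\setminus R(C)$ is the union of the tubes $D\in\sigma$ with $D^+=C$, so $R(C)\ne\emptyset$ by (i). A shortest path in $C$ between two vertices of $R(C)$ cannot visit such a $D$, since it would enter and leave through the complete set $\mathrm{bd}(D)$. Thus $R(C)$ is connected.

An undirected edge of $\mathcal G$ stays undirected exactly when its endpoints lie in the same members of $\sigma$, that is, in the same set $R(C)$. Along a new arrow, the family of members of $\sigma$ containing the current vertex strictly increases. So there is no semi-directed cycle within a chain component of $\mathcal G$. Any other semi-directed cycle would use an arrow of $\mathcal G$, and would already be semi-directed in $\mathcal G$.

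(iii) Let $\alpha\to\beta\in\mathcal G^\sigma$ with $\beta\in R(C)$. Either $\alpha\in\mathrm{pa}_{\mathcal G}(T)$, or $\alpha$ lies outside a member of $\sigma$ that contains $\beta$ and hence contains $C$. In both cases $\alpha\in\mathrm{bd}(C)$.

Conversely, let $\alpha\in\mathrm{bd}(C)$. Then $\alpha$ is adjacent to $R(C)$ or belongs to $\mathrm{bd}(D)$ for some $D$ with $D^+=C$. In the latter case it is again adjacent to $R(C)$, because $\mathrm{bd}(D)$ is complete and meets $R(C)$. The edge in question is an arrow out of $\alpha$ in $\mathcal G^\sigma$. The claim on closure graphs follows because $\mathrm{bd}(C)$ is complete in $H_{\mathcal G}(T)$.

(iv) By (i) and (iii), $R(C^+)\Rightarrow R(C)$ is non-empty and insubstantial. The CG $\mathcal G^{\sigma\setminus\{C\}}$ is larger than $\mathcal G^\sigma$ and has the same chain components, except that $R(C)$ and $R(C^+)$ are united. It is therefore the merged graph.

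It remains to exclude other meta-arrows. For $T\in\mathcal T(\mathcal G)$, the set $R(T)$ has no parent in $T$. Moreover, in any CG at most one insubstantial meta-arrow points at a given component $B$. Indeed, if $A\Rightarrow B$ and $A'\Rightarrow B$ were both insubstantial with $A\neq A'$, then $A$ would have a parent in $A'$ and $A'$ a parent in $A$, giving a semi-directed cycle.

*Proof of theorem 4.* By lemma 1(iv) and theorem 2, removing the members of $\sigma$ one at a time shows that $\mathcal G^\sigma$ is equivalent to $\mathcal G$. The map is injective: by lemma 1(iii), a tube $C\subseteq T$ of $\sigma$ is recovered from $\mathcal G^\sigma$ as the connected component of $T\setminus\mathrm{pa}_{\mathcal G^\sigma}(R(C))$ that contains $R(C)$.

For surjectivity, by theorem 2 and induction it suffices to consider a CG $\mathcal G'$ from which some $\mathcal G^\sigma$ is obtained by merging an insubstantial meta-arrow $A\Rightarrow B$. Then $A\cup B=R(C)$ for some $C\in\sigma\cup\mathcal T(\mathcal G)$, contained in a chain component $T$ of $\mathcal G$. Insubstantiality and lemma 1(iii) give $\mathrm{pa}_{\mathcal G'}(A)=\mathrm{bd}(C)$. So $H_{\mathcal G'}(A)$ is an induced subgraph of $H_{\mathcal G}(T)$. The set $\mathrm{pa}_{\mathcal G'}(B)$, which consists of the vertices of $A\cup\mathrm{bd}(C)$ adjacent to $B$, is therefore complete in $H_{\mathcal G}(T)$.

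Let $D$ be the union of $B$ and all the tubes $Y\in\sigma$ such that $Y^+=C$ and $\mathrm{bd}(Y)\cap B\ne\emptyset$. This set is connected. A vertex of $\mathrm{bd}(D)$ adjacent to $B$ lies in $A\cup\mathrm{bd}(C)$, by the choice of the tubes $Y$. A vertex of $\mathrm{bd}(D)$ adjacent to one of these tubes $Y$ lies in $A\cup\mathrm{bd}(C)$ by lemma 1(i), and it is adjacent to $B$ because $\mathrm{bd}(Y)$ is complete. Hence $\mathrm{bd}(D)=\mathrm{pa}_{\mathcal G'}(B)$, and $D$ is a proper tube.

A member of $\sigma$ strictly inside $C$ is either contained in $D$, or disjoint from and not adjacent to $D$. Any other member of $\sigma$ within $T$ either contains $C$, or is disjoint from and not adjacent to $C$. Thus $\sigma\cup\{D\}$ is a tubing. The only edges between $\mathrm{bd}(D)$ and $D$ that are undirected in $\mathcal G^\sigma$ are those between $A$ and $B$. Therefore $\mathcal G^{\sigma\cup\{D\}}=\mathcal G'$.

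Clearly $\sigma\subseteq\tau$ implies $\mathcal G^\tau\subseteq\mathcal G^\sigma$. Conversely, if $\mathcal G^\tau\subseteq\mathcal G^\sigma$, theorem 2 leads from the first graph to the second by merging insubstantial meta-arrows within chain components of $\mathcal G$. By lemma 1(iv), each merging removes one tube, so $\sigma\subseteq\tau$ by injectivity. Finally, by theorem 1, $\mathcal G^\sigma\vee\mathcal G^\tau$ is the least upper bound of the two graphs among the equivalent CGs contained in $\mathcal G$. It therefore corresponds to $\sigma\cap\tau$.

*Proof of theorem 6.* (i) By theorem 2, we may assume that $A\Rightarrow B$ is insubstantial. Let $\tilde{\mathcal G}$ be the merged graph and put $T=A\cup B$, so that $P=\mathrm{pa}_{\tilde{\mathcal G}}(T)=\mathrm{pa}_{\mathcal G}(A)$. Then $B$ is a proper tube of $\tilde{\mathcal G}$ with boundary $\mathrm{pa}_{\mathcal G}(B)$, and $\mathcal G=\tilde{\mathcal G}^{\{B\}}$. The meta-arrow is strongly insubstantial exactly when $B$ contains an anchor of $\tilde{\mathcal G}$. This proves necessity.

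Conversely, let $\beta\in B$ be an anchor of $\tilde{\mathcal G}$. Then $P\subseteq\mathrm{pa}_{\mathcal G}(B)$, so every anchor of $\mathcal G$ in $A$ or $B$ is an anchor of $\tilde{\mathcal G}$. By *R.2*, so is every vertex of the non-empty set $S=\mathrm{pa}_{\mathcal G}(B)\cap A$.

Suppose that a tube $D\subseteq T$ of $\tilde{\mathcal G}$ has no anchor. It is connected and avoids $S\cup\{\beta\}$, so $D\subseteq A\setminus S$ or $D\subseteq B\setminus\{\beta\}$. In either case $D$ has the same boundary in both graphs. By lemma 1(iii), $D$ is then a proper tube of $\mathcal G$, and it contains no anchor of $\mathcal G$. This is a contradiction. The tubes and anchors of the other chain components are unchanged, so $\tilde{\mathcal G}$ is anchored.

(ii) Write $\mathcal G=\tilde{\mathcal G}^\sigma$ with $\sigma\ne\emptyset$. Let $C$ be a maximal member of $\sigma$, so that $T=C^+$ is a chain component of $\tilde{\mathcal G}$. The tube $C$ contains an anchor of $\tilde{\mathcal G}$. If that anchor is not in $R(C)$, it lies in some $D\in\sigma$ with $D^+=C$, and then the non-empty set $\mathrm{bd}(D)\cap R(C)$ consists of anchors, by *R.2*. So $R(C)$ contains an anchor $\beta$ of $\tilde{\mathcal G}$ in any case.

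By lemma 1(iii), $\mathrm{pa}_{\mathcal G}(R(T))=\mathrm{pa}_{\tilde{\mathcal G}}(T)\subseteq\mathrm{pa}_{\mathcal G}(\beta)$. Together with lemma 1(iv), this shows that $R(T)\Rightarrow R(C)$ is strongly insubstantial in $\mathcal G$. Merging it gives $\tilde{\mathcal G}^{\sigma\setminus\{C\}}$, which is anchored by (i). The result follows by induction on $|\sigma|$.

*Proof of theorem 9.* Put $\mathcal E=\mathcal G^{[\vee]}$, and take tubes, boundaries and anchors in $\mathcal E$ unless stated otherwise. All minimal members of the class are contained in $\mathcal E$, so they are the graphs $\mathcal E^\sigma$ with $\sigma$ a facet of $\Delta(\mathcal E)$. Since $\mathcal E$ is anchored, *R.2* shows that

$$\mathrm{bd}(C)\cap T\ \text{consists of anchors, for every proper tube }C\subset T.\tag{3}$$

In particular, every arrow of $\mathcal E^\sigma$ within $T$ starts at an anchor.

*Necessity.* Let $\alpha\to\beta$ be essential. Then $\alpha$ is an anchor, by (3). If $\beta$ were an anchor, *R.3* would give a facet containing the components of $T\setminus\{\beta\}$, and its graph would contain $\beta\to\alpha$. Thus (a) holds.

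Let $\gamma\ne\alpha$ be an anchor of $T$ that lies with $\alpha$ and $\beta$ in a prime induced subgraph of $H(T)$. Choose a facet $\sigma$ containing the components of $T\setminus\{\gamma\}$. By *R.3*, no member of $\sigma$ contains $\gamma$. As $\alpha\to\beta\in\mathcal E^\sigma$, some $C\in\sigma$ contains $\beta$ but not $\alpha$. By *R.5*, both $\alpha$ and $\gamma$ lie in $\mathrm{bd}(C)$, and so they are adjacent. Thus (b) holds.

*Sufficiency.* Assume (a), and suppose that a minimal graph $\mathcal E^\sigma$ does not contain $\alpha\to\beta$. By (3), it does not contain $\beta\to\alpha$ either. So $\alpha$ and $\beta$ lie in one of its chain components, $R(C)$. By proposition 1 and lemma 1(iii), $R(C)\cup\mathrm{bd}(C)$ induces a prime subgraph of $H(T)$, and $\alpha$ is not an anchor of $\mathcal E^\sigma$. Hence some $\gamma\in\mathrm{bd}(C)$ is not adjacent to $\alpha$.

By (a), $\alpha$ is adjacent to all of $\mathrm{pa}(T)$, so $\gamma\in T$. Therefore $C$ is proper and, by (3), $\gamma$ is an anchor. Thus (b) fails.

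*Proof of theorem 10.* If $H(T)$ is prime, *R.6* shows that $C\mapsto T\setminus C$ identifies the tubings within $T$ with the chains of non-empty faces of $\Gamma_T$.

Suppose that $H(T)$ is not prime. If some proper tube in $T$ has no anchor, then $\Delta_T$ is a cone, by *R.4*. We may therefore assume that every proper tube in $T$ meets the set $U$ of anchors of $T$. Take $S$, $Z_1$ and $Z_2$ as in *R.7*. By *R.2*, $\mathrm{pa}(T)\subseteq\mathrm{bd}(Z_1)=S$, so $Z_2$ is also a proper tube. Since $T$ is connected, there is a vertex $s\in S\cap T$, and $s\in U$ by *R.2*.

For non-empty $Q\subseteq U$, let $\Lambda_Q$ consist of the tubings in $\Delta_T$ whose members are all disjoint from $Q$. Thus $\Lambda_Q=\bigcap_{u\in Q}\Lambda_{\{u\}}$. The subcomplexes $\Lambda_{\{u\}}$, $u\in U$, cover $\Delta_T$. Indeed, if $C$ is a maximal member of a tubing, then by lemma 1(i) and *R.2* the set $\mathrm{bd}(C)\cap R(T)$ contains an anchor, and this anchor lies in no member of the tubing.

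If $\Lambda_Q$ has a vertex, it is a cone, because by *R.1* a maximal tube disjoint from $Q$ crosses no tube disjoint from $Q$. By *S.1*, $\Delta_T$ is homotopy equivalent to the nerve

$$N=\{Q\subseteq U\mid\text{some proper tube in }T\text{ is disjoint from }Q\}.$$

We show that $Q\in N$ implies $Q\cup\{s\}\in N$. If $Q$ misses $Z_1$ or $Z_2$, that tube is disjoint from $Q\cup\{s\}$. Otherwise, let $D$ be a tube disjoint from $Q$, and suppose that $s\in D$. For $i=1,2$ there is a path from $s$ to a vertex of $Q$ all of whose vertices after $s$ lie in $Z_i$. Its first vertex outside $D$ belongs to $\mathrm{bd}(D)\cap Z_i$. This gives two non-adjacent vertices of $\mathrm{bd}(D)$, which is impossible. Hence $D$ is disjoint from $Q\cup\{s\}$.

Thus $N$ is a cone and $\Delta_T$ is contractible. The statements on the class follow by taking the join over the chain components of $\mathcal L$.

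*Proof of theorem 11.* We adapt the classical shelling of a Coxeter complex by distance from a fixed chamber (see Björner, 1984). By lemma 1(ii), $\mathcal L^\sigma$ has $c+|\sigma|$ chain components. By theorem 8, the facets are the DAGs. So $\Delta(\mathcal L)$ is pure of dimension $|V|-c-1$. A ridge is a member of the class with exactly one undirected edge, and hence lies in at most two facets.

List the DAGs as $\mathcal D_0,\mathcal D_1,\dots$ in the stated order, with facets $F_0,F_1,\dots$, and let $i<j$. The face $F_i\cap F_j$ represents $\mathcal K=\mathcal D_i\vee\mathcal D_j$, which has no flags by theorem 3. Let $\mathcal D'$ be obtained by orienting the undirected edges of $\mathcal K$ as in $\mathcal D_0$. It is acyclic, because $\mathcal K$ is a CG and $\mathcal D_0$ is acyclic.

An immorality of $\mathcal D'$ that is absent from $\mathcal K$ would use one or two newly oriented edges. In the first case $\mathcal K$ would have a flag. In the second case $\mathcal D_0$ would have an immorality absent from $\mathcal K$. Both are impossible. Since neither $\mathcal K$ nor $\mathcal D'$ has minimal complexes other than immoralities, $\mathcal D'$ belongs to the class.

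Among the DAGs contained in $\mathcal K$, the graph $\mathcal D'$ is the unique one closest to $\mathcal D_0$. As $\mathcal D_i$ is at least as close as $\mathcal D_j$, we have $\mathcal D_j\ne\mathcal D'$. By the result of Chickering (1995), $\mathcal D_j$ has a covered arrow that is reversed in $\mathcal D'$. Both DAGs are contained in $\mathcal K$, so this edge is undirected in $\mathcal K$, and $\mathcal D_0$ agrees with $\mathcal D'$ on it. Reversing the arrow therefore gives a DAG $\mathcal D_k$ with $k<j$.

A covered arrow is an insubstantial meta-arrow. Hence making this one edge of $\mathcal D_j$ undirected gives a CG, which is $\mathcal D_k\vee\mathcal D_j$ and is contained in $\mathcal K$. By theorem 4, $F_k\cap F_j$ is a ridge containing $F_i\cap F_j$. The order is thus a shelling, and by *S.2* the complex is a ball or a sphere.

The closure graphs of $\mathcal L$ are decomposable, as shown in the proof of theorem 8. If one of them is not complete, it is not prime. The complex is then contractible by theorem 10, and so it is a ball. If all are complete, each $\Gamma_T$ is the boundary of a simplex, and their join is a sphere.
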